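# Understanding Heterophily at Infinite Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether a deep Graph Neural Network (GNN) can still separate the classes of a graph depends on the pattern by which these classes are connected. In this paper, we locate the average degree at which separability begins to survive at every depth, for optimal nonlinear message passing on sparse Heterophilous Stochastic Block Models (HSBM). Firstly, for every degree-balanced pattern aggregated along both edge directions, we prove that this critical degree lies between $1/\Lambda$ and $4K/\Lambda$. Here $\Lambda$ is an explicit ratio maximized over confusion matrices, and $K$ is the largest factor by which a class is over-represented in a neighborhood distribution. In particular, this determines the reconstruction threshold of every reversible Markov chain on Poisson trees within a factor $4K$, for any number of states. Secondly, we show that all pairs of classes become separable together unless the pattern is lumpable. Finally, we show that neighborhood inconsistency raises the critical degree by at most a factor of the same form, and can lower it from infinity to a finite value.

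## 1. Introduction

GNNs classify a node by repeatedly aggregating the states of its neighbors. On graphs with heterophily, these neighbors mostly belong to other classes, and aggregation may help or harm (Zhu et al., 2020). Ma et al. (2022) observed that the outcome depends on whether different classes have distinguishable neighborhoods.

Wang et al. (2024) introduced HSBM to quantify this observation for arbitrary multi-class patterns. They graded patterns as good, mixed or bad by the degree and the Euclidean distances between neighborhood distributions. They also argued that separability can persist at any depth, and that inconsistent neighborhoods reduce it. Their analysis treats linear convolutions on dense graphs, and its error term grows with the depth. It leaves open a basic question: *for a given pattern, how large must the degree be for some network to keep the classes separable at every depth?*

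On sparse graphs, this is the reconstruction problem on trees. A sufficient condition is $d|\lambda_2|^2>1$, where $d$ is the degree and $\lambda_2$ is the second eigenvalue of the pattern (Kesten & Stigum, 1966). This condition is exact for two symmetric classes (Evans et al., 2000), and for three or four symmetric classes at large degree (Sly, 2011; Mossel et al., 2023). Recent preprints remove the degree restriction for three classes and for four homophilous classes (OpenAI, 2026a;b). The same condition governs very noisy features (Janson & Mossel, 2004) and the value of depth for a two-class classifier (Baranwal, 2026).

With many classes, however, the eigenvalue condition can be wrong by an unbounded factor, as it is for proper colorings (Mossel & Peres, 2003; Sly, 2009; Bhatnagar et al., 2011). For general patterns there are one-sided entropy criteria (Formentin & Külske, 2009; Gu & Polyanskiy, 2023) and numerical bounds (Bhatnagar & Maneva, 2011). Mézard & Montanari (2006) gave an infinite-dimensional variational principle for a class of patterns. To our knowledge, no general criterion was known to be necessary and sufficient up to a constant, even when each class is over-represented by at most a factor of two.

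In this paper, we give such a criterion. Our results are as follows.

1. For the impact of the pattern, the critical degree satisfies $1/\Lambda\le D_*\le 4K/\Lambda$ (Theorem 2). The lower constant is optimal, and the dependence on $K$ is optimal up to a logarithm. Mixed patterns disappear at infinite depth unless classes can be merged exactly (Theorem 3).
2. For the impact of neighborhood inconsistency, we show that it never decreases $\Lambda$ (Theorem 4).
3. For evaluating the criterion, we approximate $\Lambda$ within a factor close to $4$ in polynomial time. For symmetric patterns, the one-hop and two-hop neighborhood distributions give it in closed form up to a logarithm (Propositions 1 and 2).

The upper bound covers networks that use both edge directions. It also covers networks that use only incoming edges, provided the pattern is symmetric or cyclic. For other patterns such networks can violate it, and we bound them by a matrix recursion instead (Theorem 1).

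## 2. Preliminaries

**Notations.** There are $c\ge2$ classes with positive proportions $\eta$, and $\Pi=\operatorname{diag}(\eta)$. We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, and $X\preceq Y$ when $Y-X$ is positive semidefinite (PSD). Logarithms are natural, and $1/0=\infty$.

**Confusion Matrices.** An *observation* of a class drawn from $\eta$ yields a posterior vector $\nu$. Its *confusion matrix* $\mathbb E[\nu\nu^\top]$ is the joint law of the true class and a guess sampled from $\nu$. It belongs to the compact convex set

$$\mathcal C=\{\alpha\succeq0:\ \alpha_{kt}\ge0,\ \alpha\mathbf 1=\eta\}.$$

Every $\alpha\in\mathcal C$ satisfies $\eta\eta^\top\preceq\alpha\preceq\Pi$. The two extremes correspond to a useless and a perfect observation. The mutual information of $\alpha$ is the convex function

$$\mathcal I(\alpha)=\sum_{k,t}\alpha_{kt}\log\frac{\alpha_{kt}}{\eta_k\eta_t}.$$

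**Gaussian Observations.** Let $G\succeq0$ be the Gram matrix of vectors $x_1,\dots,x_c$. The Gaussian observation returns a sample of $\mathcal N(x_k,\mathrm{Id})$ when the class is $k$. We denote its confusion matrix by $\Gamma(G)$, and set

$$\phi(G)=\mathrm{KL}\Big(\sum_k\eta_k\mathcal N(x_k,\mathrm{Id})\,\Big\|\,\mathcal N(0,\mathrm{Id})\Big).$$

Write $C=\operatorname{diag}(\nu)-\nu\nu^\top$. We use the I-MMSE identities (Guo et al., 2005; Reeves et al., 2018). For any prior, $\phi$ and $\Gamma$ are continuous, and their derivatives along a segment of the PSD cone with direction $H$ are

$$\partial_H\phi(G)=\tfrac12\langle H,\Gamma(G)\rangle,\qquad \partial_H\Gamma(G)=\mathbb E[CHC].\tag{1}$$

Hence $\Gamma$ is increasing for $\preceq$. Also $\phi$ is convex, since $\operatorname{tr}(HCHC)\ge0$.

## 3. Sparse Heterophilous Stochastic Block Models

We use the HSBM of Wang et al. (2024) at constant degree. Each of the $n$ nodes independently receives a class $\varepsilon_i\sim\eta$ and a feature whose law depends on that class. The pattern is a stochastic matrix $\hat M=[\hat m_{kt}]$, whose row $\hat m_k$ is the neighborhood distribution of class $k$. Put

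$$\psi_{kt}=\frac{\hat m_{kt}}{\eta_t},\qquad B_{kt}=\psi_{kt}-1,\qquad K=\max_{k,t}\psi_{kt},\qquad \kappa=\min_{k,t}\psi_{kt}.$$

Each edge $j\to i$ is present independently with probability $\bar D\psi_{\varepsilon_i\varepsilon_j}/n$. The pattern is *symmetric* if $B=B^\top$, which means that $\hat M$ is reversible. It is *cyclic* if $\eta$ is uniform and $\hat m_{kt}$ depends only on $t-k$ modulo $c$. The main synthetic family of Wang et al. is cyclic.

**Assumptions.** We work under two assumptions.

**Assumption 1.** The out-degrees are balanced: $\eta^\top\hat M=\eta^\top$. Consequently, $B\eta=B^\top\eta=0$.

**Assumption 2.** The parameters are fixed, and $n\to\infty$ before the depth $l\to\infty$.

Without Assumption 1, the out-degree alone would distinguish some classes. Under Assumption 2, the neighborhood of a node converges to a Poisson branching tree (see, e.g., Mossel et al., 2015). A node of class $k$ has $\mathrm{Poi}(\bar D\eta_t\psi_{kt})$ incoming and $\mathrm{Poi}(\bar D\eta_t\psi_{tk})$ outgoing children of class $t$, all independently. Our statements concern this limit.

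**Networks.** Initial states are functions of the features. Each layer applies an arbitrary function to the multiset of states received from the neighbors. We consider two modes, each with a mean number $d$ of aggregated neighbors and a linear map $\mathcal B$.

- *One-way* networks use incoming edges, as does the convolution $(D^{-1}A)^lX$. Here $d=\bar D$ and $\mathcal B\alpha=B\alpha B^\top$.
- *Two-way* networks use both directions and can tell them apart. They do not backtrack, as in Chen et al. (2019). Here $d=2\bar D$ and $\mathcal B\alpha=\frac12(B\alpha B^\top+B^\top\alpha B)$.

In both modes, $\mathcal B$ preserves $\preceq$ and $\mathcal B(\eta\eta^\top)=0$. For symmetric patterns, the two modes are equivalent at equal $d$, and they also describe undirected graphs of degree $d$.

We exclude skip connections and added self-loops, which would let a node keep its own feature. The input of a depth-$l$ network is thus the depth-$l$ tree together with the features at distance $l$. Let $\nu_l$ be the posterior of the root class given this input, and let $\alpha_l=\mathbb E[\nu_l\nu_l^\top]$. Belief propagation computes $\nu_l$ and is itself such a network, of width $c$. Therefore $\alpha_l$ describes the best network of depth $l$.

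**Node Features.** The feature laws are arbitrary. Their *quality* is the largest $s\in[0,1]$ such that

$$\alpha_0-\eta\eta^\top\succeq s(\Pi-\eta\eta^\top).$$

That is, the features explain at least a fraction $s$ of the variance of every function of the class. *Exact* features reveal the class and have $s=1$. For Gaussian features with distinct means, $s\to1$ as the variance vanishes.

## 4. Theoretical Results

We first treat finite depth and then pass to infinite depth. The proofs are given in Appendix A.

### 4.1. Setting up a Gaussian Baseline

**Definition 1.** The separability $S_l(k,t)$ is the best accuracy of a depth-$l$ network on two equally weighted classes $k\ne t$. With $f_{kt}=e_k/\eta_k-e_t/\eta_t$, it equals $\frac12+\frac14\mathbb E|f_{kt}^\top\nu_l|$.

Since $|f_{kt}^\top\nu_l|\le1/\eta_{\min}$, the confusion matrix controls the separability:

$$\tfrac14\eta_{\min}\,f_{kt}^\top\alpha_lf_{kt}\ \le\ S_l(k,t)-\tfrac12\ \le\ \tfrac14\big(f_{kt}^\top\alpha_lf_{kt}\big)^{1/2}.\tag{2}$$

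**Theorem 1.** *Define $\beta_0(x)=\alpha_0$ and $\beta_{l+1}(x)=\Gamma(x\mathcal B\beta_l(x))$. In either mode, for all patterns, features, degrees and depths,*

$$\beta_l(d/K)\preceq\alpha_l\preceq\beta_l(d/\kappa),$$

*where the upper bound requires $\kappa>0$.*

Gaussian recursions of this kind are familiar as large-degree limits (Sly, 2011; Reeves et al., 2019). Theorem 1 holds at every degree, and its loss does not accumulate over the layers. Its proof is a less-noisy comparison in the spirit of Makur & Polyanskiy (2018).

The recursion extends the gains $F_{kt}=\sqrt{\bar D/2}\,\|\hat m_k-\hat m_t\|$ of Wang et al. For one-way aggregation with exact features and equal class sizes, its first step places the Gaussian means at squared distances $2cF_{kt}^2$.

### 4.2. Impact of Heterophily at Infinite Depth

With exact features, $\alpha_l$ and $S_l$ decrease to limits $\alpha_\infty$ and $S_\infty$.

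**Definition 2.** At degree $d$, a pattern is *good* if $S_\infty(k,t)>\frac12$ for all pairs, *bad* if this holds for no pair, and *mixed* otherwise. The *critical degree* $D_*$ is the infimum of the degrees at which it is not bad.

Deleting children at random simulates any smaller degree, so the pattern is not bad at any $d>D_*$. Below $D_*$, every network loses all class information, whatever the features are.

**Definition 3.** Let $q(\alpha)=\operatorname{tr}(\alpha B\alpha B^\top)$. The *depth gain* $\Lambda$ and the *gain profile* $V$ of the pattern are

$$\Lambda=\sup_{\alpha\in\mathcal C,\ \alpha\ne\eta\eta^\top}\frac{q(\alpha)}{\mathcal I(\alpha)},\qquad V(x)=\max_{\alpha\in\mathcal C}\Big[q(\alpha)-\frac{\mathcal I(\alpha)}x\Big].$$

In both modes $q(\alpha)=\langle\alpha,\mathcal B\alpha\rangle$, and $q$ is increasing on the PSD cone. It is the $\chi^2$-dependence between the observations at the two ends of an edge, when each has confusion matrix $\alpha$. Note that $V(x)>0$ exactly when $x\Lambda>1$.

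**Theorem 2.** *Suppose that the aggregation is two-way, or that the pattern is symmetric or cyclic. Then*

$$\boxed{\ \frac1\Lambda\le D_*\le\frac{4K}\Lambda\ }\qquad\text{and}\qquad V\Big(\frac d{4K}\Big)\le q(\alpha_\infty)\le2V(2d).$$

*With features of quality $s>0$, we have $q(\alpha_l)\ge V(sd/(4K))$ for every $l\ge1$. The bounds $D_*\ge1/\Lambda$ and $q(\alpha_\infty)\le2V(2d)$ hold for every pattern in both modes.*

Thus both the threshold and the amount of surviving information are determined up to a rescaling of the degree. The rescaling depends only on $K$, so the pattern may have many classes, very rare classes, or forbidden connections.

The gain is unchanged when $B$ is replaced by $-B$. If both are valid patterns, then $K\le2$ for each. In the setting of Theorem 2, a homophilous pattern and its heterophilous mirror image therefore have critical degrees within a factor of $8$.

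The ratio defining $\Lambda$, maximized over all couplings instead of PSD ones, is due to Banks et al. (2016), following Achlioptas & Naor (2005). They used it to bound the second moment of a likelihood ratio on graphs, which gives a sufficient condition for communities to be undetectable. Theorem 2 shows that its PSD version controls reconstruction on trees from both sides.

We next determine which pairs are separated. A partition of the classes is *lumpable* if $\sum_{j\in A}\hat m_{kj}=\sum_{j\in A}\hat m_{tj}$ for every block $A$ whenever $k,t$ share a block. The one-block partition and the partition into singletons are trivially lumpable.

**Theorem 3.** *In either mode, the relation $S_\infty(k,t)=\frac12$ groups the classes into a lumpable partition. Hence a pattern with no nontrivial lumpable partition is bad for $d<D_*$ and good for $d>D_*$. If such a pattern also satisfies the hypothesis of Theorem 2, then features of quality $s>4K/(d\Lambda)$ give $\inf_{l\ge1}S_l(k,t)>\frac12$ for all pairs.*

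Mixed patterns are common after one layer, but at infinite depth they require exact linear relations among the entries of $\hat M$. Mossel & Peres (2003) used a related equivalence of states to decide whether reconstruction is possible at some degree.

### 4.3. Impact of Neighborhood Inconsistency

Now let each node $i$ draw its incoming neighbors according to $\hat m_{\varepsilon_i}+\Delta_i$. Given the classes, the noises $\Delta_i$ are independent, with finitely supported, mean-zero laws that may depend on the class. We require $\hat m_{\varepsilon_i}+\Delta_i$ to be a probability vector.

This is again an HSBM, whose types are the pairs $(k,\Delta)$ and whose kernel is

$$\tilde\psi_{(k,\Delta),(t,\Delta')}=(\hat m_{kt}+\Delta_t)/\eta_t.$$

Let $\tilde\Lambda$ and $\tilde K$ be its parameters. The noises are never observed. Let $\tilde D_*$ be the critical degree for inferring the class of the root from the classes of all nodes at distance at least $l$. Without noise, this is $D_*$.

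**Theorem 4.** *For two-way aggregation, $1/\tilde\Lambda\le\tilde D_*\le4\tilde K/\tilde\Lambda$ and $\tilde\Lambda\ge\Lambda$. In particular, $\tilde D_*\le4\tilde KD_*$. Moreover, $\tilde D_*<\infty$ whenever the noise is not identically zero.*

The last statement applies even when all rows of $\hat M$ are equal, in which case $D_*=\infty$. Nodes that point to the same receiver are biased by the same noise, so their classes are correlated. A two-way network can use this correlation, while a single convolution cannot.

### 4.4. Evaluating the Depth Gain

Let $\hat m^{(r)}_{kt}$ be the entries of $\hat M^r$. Maximizing over nonempty sets $A$ of classes, define

$$T_r=\max_A\frac1{\eta(A)}\sum_{k,t\in A}\eta_k\frac{(\hat m^{(r)}_{kt}-\eta_t)^2}{\eta_t},\qquad T=\max\{T_1,\sqrt{T_2}\}.$$

**Proposition 1.** *For every symmetric pattern,*

$$\frac{T}{32\log(e/\eta_{\min})}\le\Lambda\le6T.$$

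Up to a logarithm, two hops therefore account for the gain at infinite depth. The logarithm can be removed by computation.

**Proposition 2.** *Let $B\ne0$ and $0<\epsilon<\frac14$. A randomized algorithm using $\mathrm{poly}(1/\eta_{\min},1/\epsilon)$ real operations and Gaussian samples returns $\hat D$ such that, with probability at least $0.99$,*

$$1-\epsilon\le\hat D\Lambda\le\frac{4(1+\epsilon)}{1-3\epsilon}.$$

## 5. Examples

The following examples show how far Theorem 2 could be improved. The classes have equal sizes throughout.

**Complete Heterophily.** Let the neighbors of each class be uniform over the other classes, so that $K=c/(c-1)$. Taking $\alpha=\Pi$ gives $1/\Lambda\le(c-1)\log c$. For $c\ge3$, Banks et al. (2016, Section 4) bound the ratio over all couplings, which gives $1/\Lambda\ge(c-1)\log(c-1)$. The true threshold is $(1+o(1))c\log c$ (Sly, 2009). Hence the lower constant in Theorem 2 is optimal. The eigenvalue condition would require $d>(c-1)^2$.

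**Two Symmetric Classes.** A confusion matrix with correlation $r$ has $q=\lambda_2^2r^2$ and $\mathcal I\ge r^2/2$, with asymptotic equality as $r\to0$. So $\Lambda=2\lambda_2^2$, and $D_*=2/\Lambda$ by Evans et al. (2000). Since $K=1+|\lambda_2|$, the constant $4$ cannot be replaced by a number below $2$.

**Complete Homophily.** For $\hat M=\mathrm{Id}$, we have $D_*=1$, $K=c$ and $\Lambda\ge(c-1)/\log c$. Thus $D_*\Lambda$ can be as large as $(K-1)/\log K$.

**One-Way Aggregation.** Let the classes be pairs of bits, and let $*$ denote a fresh uniform bit. In one pattern, the incoming neighbors of $(u,v)$ have class $(u,*)$. In another, they have class $(*,u)$. Both patterns have $K=2$, $\Lambda>0$ and the same gains $F_{kt}$. For one-way networks, the first has $D_*=1$. The second has $D_*=\infty$, because the classes at distance two are independent of the root. So the upper bound in Theorem 2 needs a hypothesis, and the one-layer gains do not determine the behavior at depth.

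## 6. Conclusion and Future Work

This paper determines, within a factor $4K$, the degree at which a heterophily pattern keeps its classes separable at every depth. It also shows that mixed patterns require lumpability, and that neighborhood inconsistency has a bounded cost for two-way networks.

Several limitations remain. The threshold is not located exactly, and the gap is large when one class is strongly over-represented. For general one-way patterns, we have a lower bound and a recursion but no matching formula. Finally, our analysis does not cover depths that grow with the number of nodes.

## Appendix A. Theoretical Proofs

### A.1. Proof of Theorem 1

#### A.1.1. One Layer as a Poisson Observation

Suppose that an observation has density $L_k$ under class $k$, relative to a probability measure $Q$. Put $Z=\sum_k\eta_kL_k$. With $0/0=0$, its confusion matrix is

$$\alpha_{kt}=\eta_k\eta_t\,\mathbb E_Q[L_kL_t/Z].\tag{3}$$

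We say that the observation has *exponent* $G\succeq0$ if $Q$ can be chosen so that $\mathbb E_Q[L_kL_t]=e^{G_{kt}}$ for all $k,t$. The Gaussian observation with Gram matrix $G$ has exponent $G$, with $Q=\mathcal N(0,\mathrm{Id})$.

Let $\mu$ be a finite measure on vectors $h\in[\kappa-1,K-1]^c$ with $\int h\,d\mu=0$. Under class $k$, the *Poisson observation* with measure $\mu$ returns a Poisson process of intensity $(1+h_k)\mu(dh)$. Relative to the process of intensity $\mu$, its density $L_k$ is the product of $1+h_k$ over the observed points. Therefore

$$\mathbb E_Q[L_kL_t]=\exp\int\big((1+h_k)(1+h_t)-1\big)\,d\mu,$$

so its exponent is $\int hh^\top d\mu$.

**Lemma 1.** *The matrix $\alpha_{l+1}$ is the confusion matrix of a Poisson observation with exponent $d\mathcal B\alpha_l$. With exact features, $\alpha_\infty$ is the confusion matrix of a Poisson observation with exponent $d\mathcal B\alpha_\infty$.*

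*Proof.* Let $P_t$ be the law of the depth-$l$ input under class $t$, and let $\bar P=\sum_t\eta_tP_t$. Bayes' rule gives $\eta_tP_t=\nu_l(t)\bar P$. Under root class $k$, the inputs of the incoming children form a Poisson process of intensity

$$\bar D\sum_t\eta_t\psi_{kt}P_t=\bar D\big(1+(B\nu_l)_k\big)\bar P.$$

The outgoing children form an independent process with $B^\top$ in place of $B$. The likelihood depends on a child only through $h=B\nu_l$ or $h=B^\top\nu_l$.

We thus take $\mu=\bar D\,\mathrm{Law}(B\nu_l)$, and add $\bar D\,\mathrm{Law}(B^\top\nu_l)$ in the two-way mode. Each $1+h_k$ is an average of entries of $\psi$, so it lies in $[\kappa,K]$. Since $\mathbb E\nu_l=\eta$, we have $\int h\,d\mu=0$. Finally, $\int hh^\top d\mu=d\mathcal B\alpha_l$.

With exact features, the Markov property shows that $\nu_l$ is the posterior given the whole tree and all classes at distance at least $l$. It is a bounded backward martingale, so it converges almost surely to a limit $\nu_\infty$. This also justifies the limits in Section 4.2.

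Given $N$ observed points, the integrand in (3) is a continuous function of these points and is at most $K^N/\eta_{\min}$. Under $Q$, the number $N$ is $\mathrm{Poi}(d)$. Dominated convergence gives the second claim, with $\mu$ built from $\nu_\infty$. ∎

#### A.1.2. Comparison with a Gaussian Observation

Fix a Poisson observation with measure $\mu$, exponent $G$ and confusion matrix $\alpha$. Consider two conditionally independent observations: a Poisson one with measure $u\mu$, and a Gaussian one with Gram matrix $vG$. Let $\nu$ be their joint posterior, and let $R(u,v)=\mathbb E[\nu\nu^\top]$.

Conditioning on the Poisson part and applying (1) gives $\partial_vR=\mathbb E[CGC]$.

Next, regard $u$ as time. The total arrival rate does not depend on the class, so $\nu$ is constant between arrivals. A point $h$ arrives at rate $(1+\nu^\top h)\mu(dh)$ and changes $\nu$ by $Ch/(1+\nu^\top h)$. Since $\nu$ is a martingale,

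$$\partial_uR=\mathbb E\int\frac{Chh^\top C}{1+\nu^\top h}\,\mu(dh).$$

Each coordinate of $Ch$ is at most $1+\nu^\top h$ in absolute value. Hence the integrand, set to zero where its denominator vanishes, is bounded and continuous in $\nu$. Both partial derivatives are therefore continuous.

As $\kappa\le1+\nu^\top h\le K$, we obtain

$$K^{-1}\partial_vR\preceq\partial_uR\preceq\kappa^{-1}\partial_vR.$$

So $R(u,(1-u)/K)$ increases and $R(u,(1-u)/\kappa)$ decreases on $u\in[0,1]$. Comparing the endpoints gives

$$\Gamma(G/K)\preceq\alpha\preceq\Gamma(G/\kappa).\tag{4}$$

Theorem 1 follows by induction from Lemma 1, (4), and the monotonicity of $\Gamma$ and $\mathcal B$. ∎

### A.2. Proof of Theorem 2

#### A.2.1. Loss of Separability below $1/\Lambda$

**Lemma 2.** *If an observation has exponent $G$ and confusion matrix $\alpha$, then $\mathcal I(\alpha)\le\langle\alpha,G\rangle$.*

*Proof.* Draw the observation from its marginal law $ZQ$, and then draw $k,t$ independently from the posterior. The pair $(k,t)$ has law $\alpha$, and

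$$\mathbb E[Z\mid k,t]=\frac{\eta_k\eta_t\,\mathbb E_Q[L_kL_t]}{\alpha_{kt}}=\frac{\eta_k\eta_te^{G_{kt}}}{\alpha_{kt}}.$$

By Jensen's inequality,

$$0\le\mathrm{KL}(ZQ\,\|\,Q)=\mathbb E\log Z\le\mathbb E\log\mathbb E[Z\mid k,t]=\langle\alpha,G\rangle-\mathcal I(\alpha).\qquad∎$$

In either mode, Lemmas 1 and 2 give

$$\mathcal I(\alpha_\infty)\le d\,q(\alpha_\infty)\le d\Lambda\,\mathcal I(\alpha_\infty).$$

If $d\Lambda<1$, then $\alpha_\infty=\eta\eta^\top$, and the pattern is bad by (2). This proves $D_*\ge1/\Lambda$. The first inequality also gives

$$q(\alpha_\infty)\le2q(\alpha_\infty)-\mathcal I(\alpha_\infty)/d\le2V(2d).$$

#### A.2.2. A Lower Bound on the Gaussian Divergence

The next lemma combines matrix scaling (Sinkhorn, 1964) with the complex Gaussian representation of the exponential kernel (Bargmann, 1961).

**Lemma 3.** *For all $G\succeq0$ and $\alpha\in\mathcal C$, we have $\phi(G)\ge\frac12\langle\alpha,G\rangle-\mathcal I(\alpha)$.*

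*Proof.* Minimize the coercive function

$$\tfrac12\sum_{k,t}\eta_k\eta_te^{v_k+v_t+G_{kt}/2}-\sum_k\eta_kv_k$$

over $v\in\mathbb R^c$. At a minimizer, the matrix $\pi_{kt}=\eta_k\eta_te^{v_k+v_t+G_{kt}/2}$ has both marginals equal to $\eta$. Expanding $\mathrm{KL}(\alpha\|\pi)\ge0$ gives

$$\tfrac12\langle\alpha,G\rangle-\mathcal I(\alpha)\le-2\sum_k\eta_kv_k.\tag{5}$$

Let $x_1,\dots,x_c\in\mathbb R^c$ have Gram matrix $G$. Define an entire function on $\mathbb C^c$ by

$$F(z)=\sum_t\eta_t\exp\big(v_t+\tfrac12x_t^\top z\big).$$

The marginal condition says that $F(x_k)=e^{-v_k}$.

Let $\xi=g+ig'$, where $g,g'$ are independent standard Gaussian vectors. Then

$$\mathbb E\exp\big(\tfrac12x_k^\top\xi+\tfrac12x_t^\top\bar\xi\big)=\exp\big(\tfrac18\|x_k+x_t\|^2-\tfrac18\|x_k-x_t\|^2\big)=e^{G_{kt}/2}.$$

Hence $\mathbb E|F(\xi)|^2=\sum_{k,t}\pi_{kt}=1$.

For fixed $\xi$, the function $w\mapsto\log|F(x_k+w\xi)|$ is subharmonic on $\mathbb C$. Its mean over the unit circle is therefore at least $\log F(x_k)$. The law of $\xi$ is invariant under multiplication by $e^{i\theta}$, and the positive part of $\log|F|$ grows at most linearly. Thus

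$$\mathbb E\log|F(x_k+\xi)|^2\ge-2v_k.$$

For $k\sim\eta$, the divergence of the law of $x_k+\xi$ from that of $\xi$ is $\phi(G)$, because the imaginary part is independent noise. The Donsker–Varadhan inequality now gives

$$\phi(G)\ge\sum_k\eta_k\mathbb E\log|F(x_k+\xi)|^2-\log\mathbb E|F(\xi)|^2\ge-2\sum_k\eta_kv_k.$$

Together with (5), this proves the lemma. ∎

#### A.2.3. Survival of the Gaussian Recursion

The potential in the next proof has the form used for finite-rank inference by Chen et al. (2022).

**Lemma 4.** *Suppose that $\mathcal B$ is self-adjoint. Let $x>0$, $\beta_0=\Pi$ and $\beta_{l+1}=\Gamma(x\mathcal B\beta_l)$. Then $q(\beta_l)\ge V(x/4)$ for all $l$.*

*Proof.* On the compact convex set $\{0\preceq\alpha\preceq\Pi\}$, define

$$\phi^*(\alpha)=\sup_{G\succeq0}\big[\tfrac12\langle\alpha,G\rangle-\phi(G)\big].$$

This function is convex, lower semicontinuous and nonnegative. By Lemma 3, $\phi^*\le\mathcal I$ on $\mathcal C$. So $\frac x4q-\phi^*$ has a maximizer $\alpha^*$, with $\phi^*(\alpha^*)<\infty$ and

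$$\tfrac x4q(\alpha^*)\ge\tfrac x4q(\alpha^*)-\phi^*(\alpha^*)\ge\tfrac x4V(x/4).\tag{6}$$

Set $G^*=x\mathcal B\alpha^*\succeq0$ and $\gamma=\Gamma(G^*)$. By (1) and the convexity of $\phi$,

$$\phi^*(\gamma)=\tfrac12\langle\gamma,G^*\rangle-\phi(G^*).$$

By self-adjointness, the gradient of $\frac x4q$ at $\alpha^*$ is $\frac12G^*$. Move from $\alpha^*$ toward $\gamma$. The maximality of $\alpha^*$ and the convexity of $\phi^*$ give

$$\tfrac12\langle G^*,\gamma-\alpha^*\rangle\le\phi^*(\gamma)-\phi^*(\alpha^*).$$

The last two displays imply $\phi^*(\alpha^*)\le\frac12\langle\alpha^*,G^*\rangle-\phi(G^*)$. Hence $G^*$ attains the supremum defining $\phi^*(\alpha^*)$. Differentiating at $G^*$ in any direction $H\succeq0$ gives $\langle\alpha^*-\gamma,H\rangle\le0$. That is,

$$\alpha^*\preceq\Gamma(x\mathcal B\alpha^*).$$

Since $\alpha^*\preceq\beta_0$, monotonicity gives $\alpha^*\preceq\beta_l$ for all $l$. The claim follows from (6). ∎

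#### A.2.4. Completing the Proof

The map $\mathcal B$ is self-adjoint in the two-way mode, and in both modes for symmetric patterns.

For a cyclic pattern, every $\beta_l$ is circulant, because $\Gamma$ commutes with cyclic relabeling. Circulant matrices commute, so $B\beta_lB^\top=B^\top\beta_lB$. The one-way and two-way recursions therefore coincide, and the conclusion of Lemma 4 holds here too.

Take features of quality $s>0$, and run the recursion of Lemma 4 with $x=sd/K$. Since $\mathcal B(\eta\eta^\top)=0$, we have $\mathcal B\alpha_0\succeq s\mathcal B\Pi$. Lemma 1 and (4) give $\alpha_1\succeq\beta_1$. As $d/K\ge x$, induction yields

$$\alpha_l\succeq\beta_l\qquad(l\ge1).\tag{7}$$

Thus $q(\alpha_l)\ge V(sd/(4K))$. For exact features, letting $l\to\infty$ gives $q(\alpha_\infty)\ge V(d/(4K))$.

If $d\Lambda>4K$, this bound is positive, so $\alpha_\infty\ne\eta\eta^\top$. Then the ratios $\nu_\infty(k)/\eta_k$ are not almost surely all equal, and some pair is separable. This proves $D_*\le4K/\Lambda$. ∎

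### A.3. Proof of Theorem 3

**Lemma 5.** *Let $\alpha$ be the confusion matrix of an observation with exponent $G=x\mathcal B\alpha$, where $x>0$. Then the relation $f_{kt}^\top\alpha f_{kt}=0$ defines a lumpable partition.*

*Proof.* By (3), $f^\top\alpha f=0$ exactly when $\sum_k\eta_kf_kL_k=0$ almost surely under $Q$. This is equivalent to

$$\sum_{k,t}\eta_kf_k\,\eta_tf_t\,e^{G_{kt}}=0.$$

This condition depends only on $G$, so we may evaluate it on the Gaussian observation with means $x_k$. Partition the classes according to the value of $x_k$. Gaussian densities with distinct means are linearly independent. Therefore

$$f^\top\alpha f=0\iff\sum_{j\in A}\eta_jf_j=0\text{ for every block }A.\tag{8}$$

Taking $f=f_{kt}$ identifies this partition with the relation in the lemma.

If $k,t$ share a block, then $(e_k-e_t)^\top G(e_k-e_t)=0$. In either mode, this forces $f^\top\alpha f=0$ for $f=B^\top(e_k-e_t)$. Here $\eta_jf_j=\hat m_{kj}-\hat m_{tj}$, so (8) gives lumpability. ∎

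Lemma 1 lets us apply Lemma 5 to $\alpha_\infty$. With (2), this proves the first two assertions.

For the last assertion, the sequence $\beta_l$ in (7) decreases to a fixed point $\beta_\infty=\Gamma(x\mathcal B\beta_\infty)$ with $q(\beta_\infty)\ge V(x/4)>0$. Its partition is lumpable and has more than one block, so it consists of singletons. Thus $f_{kt}^\top\alpha_lf_{kt}\ge f_{kt}^\top\beta_\infty f_{kt}>0$ for all $l\ge1$, and (2) completes the proof. ∎

### A.4. Proof of Theorem 4

Since the noise has mean zero, the model on types satisfies Assumption 1. Theorem 2 bounds its critical degree for inferring types from types. We first show that this degree equals $\tilde D_*$.

**Distant classes are as informative as distant types.** Given the directed tree, the law of the types is proportional to a product of node priors and edge factors $\tilde\psi$. The noise of a node occurs only in factors involving its own class and the classes of its neighbors. Hence, given all classes at distance at least $l$, the noises at distance at least $l+1$ are independent of the root type.

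These classes are therefore at least as informative as the types at distance at least $l+1$. They are at most as informative as the types at distance at least $l$. The limiting confusion matrices agree.

**Information on the type implies information on the class.** Suppose that the class marginal of the limiting type posterior $\tilde\nu_\infty$ is almost surely $\eta$. In the Poisson observation of Lemma 1, incoming children then have $h=\tilde B\tilde\nu_\infty=0$. Outgoing children have $h=\tilde B^\top\tilde\nu_\infty$, whose coordinate $(k,\Delta)$ depends only on $k$.

So this observation carries no information on the noise given the class. By assumption, it carries none on the class either. The model on types is therefore bad. The converse is immediate, so the two critical degrees are equal.

**Comparing the gains.** Let $p_k$ be the law of the noise in class $k$. For $\alpha\in\mathcal C$, define

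$$\tilde\alpha_{(k,\Delta),(t,\Delta')}=\alpha_{kt}\,p_k(\Delta)\,p_t(\Delta').$$

This matrix is PSD, has the correct marginals, and has the same mutual information as $\alpha$. In $q(\tilde\alpha)$, the noises average out independently, so $q(\tilde\alpha)=q(\alpha)$. Hence $\tilde\Lambda\ge\Lambda$, and

$$\tilde D_*\le4\tilde K/\Lambda\le4\tilde KD_*.$$

If the noise is not identically zero, then $\tilde B\ne0$. The perfect confusion matrix then has $q>0$, so $\tilde\Lambda>0$. ∎

### A.5. Proof of Proposition 1

Put $B_1=B$ and $B_2=B\Pi B$, so that $(B_r)_{kt}=\hat m^{(r)}_{kt}/\eta_t-1$. Write $\|G\|_\eta^2=\sum_{k,t}\eta_k\eta_tG_{kt}^2$. For symmetric $W$,

$$\|BWB\|_\eta^2=\operatorname{tr}(WB_2WB_2).\tag{9}$$

**Upper bound.** Write $\alpha_{kt}=\eta_k\eta_t(1+\rho_{kt})$. Then

$$\mathcal I(\alpha)=\sum_{k,t}\eta_k\eta_t\,\omega(\rho_{kt}),\qquad\omega(\rho)=(1+\rho)\log(1+\rho)-\rho.\tag{10}$$

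Split $\alpha-\eta\eta^\top=U+W$, where $W$ keeps the entries with $\rho_{kt}>1$. Set $u^2=\sum_{k,t}U_{kt}^2/(\eta_k\eta_t)$ and $w=\sum_{k,t}W_{kt}$. We have $\omega(\rho)\ge\rho^2/3$ on $[-1,1]$ and $\omega(\rho)\ge\rho/3$ for $\rho\ge1$. Hence $u^2+w\le3\mathcal I(\alpha)$.

Let $w_k=\sum_tW_{kt}/\eta_k\in[0,1]$. The inequality $2ab\le a^2+b^2$ gives

$$\operatorname{tr}(WB_rWB_r)\le\sum_{k,t}w_kw_t\,\eta_k\eta_t(B_r)_{kt}^2\le T_rw.$$

For the last step, bound $w_kw_t$ by $\min(w_k,w_t)$ and integrate over the level sets $\{k:w_k>y\}$, $y\in[0,1]$.

Thus $q(W)\le T_1w$. By (9) and Cauchy–Schwarz, $\langle U,BWB\rangle\le u\sqrt{T_2w}$. Also $q(U)\le\|B\|_\eta^2u^2\le T_1u^2$. Altogether,

$$q(\alpha)=q(U+W)\le T(u+\sqrt w)^2\le6T\,\mathcal I(\alpha).$$

**Lower bound by $T_1$.** Put $L=\log(e/\eta_{\min})$. Let $\alpha_A$ be the confusion matrix of the observation that reveals the class when it lies in $A$, and otherwise returns a blank. Its mutual information is the entropy of that observation, so $\mathcal I(\alpha_A)\le L\eta(A)$. Also $\alpha_A\succeq\Pi_A:=\operatorname{diag}(\eta_k\mathbf 1_{k\in A})$. Since $q(\Pi_A)=\sum_{k,t\in A}\eta_k\eta_tB_{kt}^2$, we get $\Lambda\ge T_1/L$.

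**Lower bound by $T_2$.** Let $A$ attain $T_2$, which we may assume is positive. Put $a=\eta(A)$, $\tau=\sqrt{T_2}$ and $G=B\Pi_AB$. By (9), $\|G\|_\eta=\tau\sqrt a$. For any $\gamma\in\mathcal C$, the convexity of $\mathcal I$ gives

$$\langle\gamma,G\rangle\le\langle\gamma,\mathcal B\alpha_A\rangle\le2q\Big(\frac{\gamma+\alpha_A}2\Big)\le\Lambda\big(\mathcal I(\gamma)+aL\big).$$

It suffices to find $\gamma$ with $\mathcal I(\gamma)\le aL$ and $\langle\gamma,G\rangle\ge a\tau/16$.

Let $G$ be the Gram matrix of vectors $x_k$, and let $A'=\{k:G_{kk}>\tau\}$. Let $G'$ be the Gram matrix of $x'_k=x_k\mathbf 1_{k\notin A'}$. Since $\|G\|_\eta=\|\sum_k\eta_kx_kx_k^\top\|_F$, the triangle inequality gives

$$\tau\sqrt a\le\langle\Pi_{A'},G\rangle+\|G'\|_\eta.$$

*Case 1: $\langle\Pi_{A'},G\rangle\ge\tau\sqrt a/2$.* Take $\gamma=p\alpha_{A'}+(1-p)\eta\eta^\top$ with $p=\min\{1,a/\eta(A')\}$. Then $\mathcal I(\gamma)\le aL$, and

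$$\langle\gamma,G\rangle\ge p\langle\Pi_{A'},G\rangle\ge\min\{\tau\sqrt a/2,\ a\tau\}\ge a\tau/2.$$

*Case 2: $\|G'\|_\eta\ge\tau\sqrt a/2$.* Let $H$ be the Gram matrix of the vectors $x'_k-\sum_j\eta_jx'_j$. Then $H\eta=0$, $|H_{kt}|\le4\tau$ and $\|H\|_\eta\le\|G'\|_\eta\le\tau\sqrt a$. So the matrix

$$\gamma_{kt}=\eta_k\eta_t\Big(1+\frac{H_{kt}}{4\tau}\Big)$$

belongs to $\mathcal C$. Bounding KL by $\chi^2$ gives $\mathcal I(\gamma)\le a/16$. As $G\eta=0$, we have $\langle\gamma,G\rangle=\|G'\|_\eta^2/(4\tau)\ge a\tau/16$. ∎

### A.6. Proof of Proposition 2

Let $b=\max_{k,t}|B_{kt}|$. The choice $\alpha=\Pi$ and Pinsker's inequality give

$$\Lambda_0:=\frac{\eta_{\min}^2b^2}{\log c}\le\Lambda\le2b^2.$$

**A near-optimizer of polynomial size.** There is $\alpha\in\mathcal C$ with

$$q(\alpha)\ge(1-2\epsilon)\Lambda\,\mathcal I(\alpha),\qquad\mathcal I(\alpha)\ge\epsilon^2\eta_{\min}^2/4.\tag{11}$$

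To see this, start from a matrix whose ratio is sufficiently close to $\Lambda$, written as in (10). If $\max|\rho_{kt}|<\epsilon$, scale $\rho$ up until this maximum equals $\epsilon$. The result stays in $\mathcal C$.

For $|\rho|\le\epsilon$, the value $2\omega(\rho)/\rho^2$ lies between $1/(1+\epsilon)$ and $1/(1-\epsilon)$. So scaling multiplies the ratio by at least $(1-\epsilon)/(1+\epsilon)>1-2\epsilon$. An entry with $|\rho_{kt}|\ge\epsilon$ then gives the bound on $\mathcal I$.

**The test.** Use the two-way map $\mathcal B$. Fix a trial degree $x$ and a small $\delta>0$. Starting from $A_0=\Pi$, compute $A_{l+1}=\hat\Gamma_l+\delta\,\mathrm{Id}$ for $N=\lceil1/\delta\rceil$ steps. Here $\hat\Gamma_l$ is a Monte Carlo average of $\nu\nu^\top$ within $\delta$ of $\Gamma(x\mathcal BA_l)$ in operator norm. By Hoeffding's inequality, polynomially many samples make all estimates accurate with probability at least $0.99$. Accept $x$ if

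$$q(A_N)\ge\theta:=\epsilon^3\eta_{\min}^2\Lambda_0/4.$$

**Large degrees are accepted.** By induction, $A_l\succeq\beta_l$, where $\beta_l$ is the recursion of Lemma 4. If $x\Lambda\ge4/(1-3\epsilon)$, that lemma and (11) give

$$q(A_N)\ge q(\alpha)-4\mathcal I(\alpha)/x\ge\epsilon\Lambda\,\mathcal I(\alpha)\ge\theta.$$

**Small degrees are rejected.** Suppose that $x\Lambda\le1-\epsilon$. Define $\gamma_0=\Pi$ and $\gamma_{l+1}=\Gamma(x\mathcal B(\gamma_l+2\delta\,\mathrm{Id}))$. This sequence decreases, and $A_l\preceq\gamma_l+2\delta\,\mathrm{Id}$. Its traces lie in $[0,1]$, so some $l<N$ satisfies $\gamma_l\preceq\gamma_{l+1}+\delta\,\mathrm{Id}$.

Put $\gamma=\gamma_{l+1}$. The entries of $\mathcal B\,\mathrm{Id}$ are at most $cb^2$, so Lemma 2 gives

$$q(\gamma)\le\Lambda\,\mathcal I(\gamma)\le x\Lambda\big\langle\gamma,\mathcal B(\gamma+3\delta\,\mathrm{Id})\big\rangle\le(1-\epsilon)q(\gamma)+3\delta cb^2.$$

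Consequently,

$$q(A_N)\le q(\gamma+2\delta\,\mathrm{Id})\le\big(3\delta c/\epsilon+4\delta c+4\delta^2c^2\big)b^2.$$

Since $c\le1/\eta_{\min}$, this is below $\theta$ for some $\delta$ with $1/\delta=\mathrm{poly}(1/\eta_{\min},1/\epsilon)$.

Finally, run the test on a geometric grid of ratio $1+\epsilon$, starting at $1/(2b^2)$ and ending beyond $16/\Lambda_0$. The smallest accepted value is the required $\hat D$. ∎
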